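\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\nv}[1]{\|#1\|_{V}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Time-Uniform Multilevel Sequential Monte Carlo for the Two-Dimensional
Stochastic Navier--Stokes Equations with Bounded Log-Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the filtering of the Navier--Stokes equations on the two-dimensional torus, driven
by white noise on finitely many Fourier modes and observed at discrete times. The forced modes
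satisfy the condition of Hairer and Mattingly, so four are enough. The viscosity is any positive
number, and neither a transition density nor synchronization of trajectories is assumed. The
likelihood of each observation is assumed to be bounded above and below and to have a bounded
derivative, uniformly in time. Nothing else is asked of the data. We prove that the filter
forgets its initial law exponentially fast in Wasserstein distance. We deduce that the bootstrap
particle filter, run with a sufficiently fine Galerkin--Euler solver, has Monte Carlo error
$\mathcal O(N^{-1/2})$ uniformly in time and in the resolution, and that $N\propto n$ particles
estimate the likelihood of $n$ observations with bounded relative variance. Finally we construct
a multilevel filter which, for bounded test functions with bounded derivative, has mean square
error $\mathcal O(\varepsilon^2)$ at all times for a cost of
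$\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$ per observation. The constants and tuning
parameters depend on the model and are not explicit.
\end{abstract}

\section{Introduction}

Let $X_n$ be the state at time $n$ of a stochastic partial differential equation (SPDE), and let
$y_1,y_2,\dots$ be noisy partial observations of it. The task is to approximate the filter
$$\pi_n(\varphi)=\E[\varphi(X_n)\mid y_1,\dots,y_n]$$
online, when only discretizations of the SPDE can be simulated.

Jasra, Law and Xu \cite{jlx} combined sequential Monte Carlo (SMC) with multilevel and
multi-index Monte Carlo \cite{giles,mimc} for such models, and named the Navier--Stokes
equations as an example. The aim is the canonical cost $\mathcal O(\varepsilon^{-2})$ for a mean
square error (MSE) of $\varepsilon^2$. They drive all resolutions with the same noise and correct
by importance weights, which they call approximate coupling. Their bound depends on the time
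horizon, and they leave that dependence open.

For a fluid at high Reynolds number there are two obstacles to removing it. The first is already
present at a single level. Time-uniform rates for particle filters are usually derived from a
global or local minorization of the transition kernel \cite{dg,whiteley,cdm}; see also
\cite{dmg}. The Wasserstein theory of \cite{csv} starts from a contraction hypothesis instead.
No minorization is known when only a few modes are forced, and the flow is not expected to
contract. The second obstacle concerns the coupling. If the flow is chaotic, two resolutions
driven by the same noise separate, and the variance reduction is lost.

We overcome both obstacles for the two-dimensional equations with the degenerate forcing of
\cite{hm06}, at every viscosity. The likelihoods are bounded above and below, as in \cite{jlx},
and have bounded derivatives. Under this assumption we prove the following.
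\begin{enumerate}
\item The filter is exponentially stable, uniformly over data sequences (Theorem~\ref{thm:stab}).
\item At all sufficiently fine levels of an explicit solver, the Monte Carlo and discretization
errors of the bootstrap particle filter are bounded uniformly in time. Moreover $N\propto n$
particles give a likelihood estimate with bounded relative variance (Theorem~\ref{thm:pf}).
This is the scaling recommended for particle MCMC and SMC$^2$ in \cite{jlx}.
\item A new multilevel filter attains the canonical cost per observation up to a factor
$|\log\varepsilon|^3$, uniformly in time, for bounded $C^1$ test functions with bounded derivative
(Theorem~\ref{thm:ml}).
\end{enumerate}

The closest earlier result is that of Tong and van Handel \cite{tvh}. They proved stability of the
Navier--Stokes filter under Gaussian observation noise, without a rate. Qualitative stability
leads to consistency of particle filters on time average \cite{vh}, again without a rate.
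Nersesyan, Peng and Xu \cite{npx} proved a multiplicative ergodic theorem for the same equation
and one time-independent potential. Without observations, exponential mixing is proved in
\cite{hm08}, and long-time accuracy of a numerical scheme is proved in \cite{ghm} when
sufficiently many modes are forced. Particle filters for this signal are studied computationally
in \cite{llopis}. Multilevel particle filters were introduced for diffusions in \cite{mlpf}; see
\cite{jy,ballesio} for couplings that keep the forward rate in one dimension. We know of no
earlier time-uniform rate for a particle filter, with one level or many, for the present signal.

Several ingredients are borrowed. The regularized control of the linearized flow is due to
\cite{hm06}, and the use of dense range in place of quantitative Malliavin bounds follows
\cite{kns}. The two-norm method goes back to \cite{itm}. Changing the noise to keep two levels
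together was proposed for elliptic diffusions in \cite{fg}, and damped tangent processes are
used for linear response in \cite{ni}. We also use path sampling \cite{gm}, restarted filters
\cite{hc}, and the multilevel ratio estimator of \cite{ratio}.

Section~\ref{sec:high} explains the ideas informally. Section~\ref{sec:form} defines the model,
the solver and a new multilevel identity. The algorithms are in Section~\ref{sec:sim} and the
theorems in Section~\ref{sec:theory}. The theorems are proved in the two appendices.

\section{High-Level Discussion of the Approach}\label{sec:high}

\subsection{Forgetting}

Write one step of the signal as $X=S(x,\omega)$, where $\omega$ is the noise. A small change $u$ of
$x$ moves $X$ by $Ju$, which may be much longer than $u$. A small change $v$ of the noise moves
$X$ by $Av$. Although few modes are forced, $A$ has dense range, so $v$ can be chosen to make
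$Ju-Av$ small. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[D\psi(X)Ju]=\E[D\psi(X)(Ju-Av)]+\E[\psi(X)\,\delta(v)],
\end{equation}
with a weight $\delta(v)$ proportional to $u$. Thus one step of the signal shrinks the Lipschitz
norm of $\psi$, up to a term without derivatives.

For filtering, that term has to be measured in a norm which does not grow under arbitrary
time-dependent reweighting. We use the $L^1$ norm with respect to the filter itself. The
normalized Feynman--Kac operators never increase this norm. It also controls the values of a
Lipschitz function at finitely many points, because the filter charges every ball. These two
facts yield a strict contraction in one step.

\subsection{Approximate coupling without synchronization}

We do not run a fine and a coarse trajectory side by side. We interpolate between the two solvers
and differentiate the filter in the interpolation parameter. Each particle carries a tangent
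vector, into which the local discretization error is fed at every step. Identity \eqref{eq:ibp}
converts the growing part of this vector into a weight. The tangent vector then stays of the
size of the local error, and the weight grows at most linearly in time. By forgetting, only the last
$\mathcal O(|\log\varepsilon|)$ observations matter, so this growth costs only logarithms.

\section{Rigorous Problem Formulation}\label{sec:form}

\subsection{Model}

Let $H$ be the space of square-integrable functions of mean zero on
$(\mathbb R/2\pi\mathbb Z)^2$, with norm $\|\cdot\|$ and real Fourier basis
$(e_k)_{k\in\mathbb Z^2\setminus\{0\}}$. Put $\|w\|_s=\|(-\Delta)^{s/2}w\|$. Let $\mathcal Kw$ be the
divergence-free velocity with vorticity $w$, and let $B(u,w)=(\mathcal Ku\cdot\nabla)w$. The
vorticity solves
\begin{equation}\label{eq:ns}
dw_t=\big(\nu\Delta w_t-B(w_t,w_t)\big)dt+\sigma\,dW_t,\qquad
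\sigma W_t=\sum_{k\in\mathcal Z}q_kW^k_te_k .
\end{equation}
Here $\nu>0$, all $q_k\ne0$, and the $W^k$ are independent Brownian motions. Throughout,
$\mathcal Z$ is finite and symmetric, generates the group $\mathbb Z^2$, and contains two vectors of
different lengths. An example is $\{\pm(1,0),\pm(1,1)\}$.

Let $S(x,\omega)$, or $S(x)$, be the solution at time $1$ with $w_0=x$ and Brownian path
$\omega$. It is differentiable in $x$ and along the Cameron--Martin space $\mathcal H$
\cite{hm06,mp}. We use two known theorems, valid for every $x\in H$.
\begin{itemize}
\item[(F1)] Almost surely, the bounded operator $D_\omega S(x,\omega):\mathcal H\to H$ has dense
range. Equivalently, the Malliavin matrix is injective \cite[Section 3]{mp}. The conditions
on $\mathcal Z$ are those identified in \cite{hm06}.
\item[(F2)] The law of $S(x)$ charges every open ball of $H$. This is approximate controllability
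\cite{as,ghhm}, together with the continuity of $S$ in $\omega$.
\end{itemize}

The signal is $X_n=w_n$, started at a fixed trigonometric polynomial $x_0\in H$. Any other constant
spacing reduces to this one by rescaling. Given the signal, the observations are independent,
and $y_n$ has likelihood $g_n(X_n)=g(X_n,y_n)$. The data are fixed and need not come from the
model. We assume:
\begin{itemize}
\item[(A1)] Each $g_n$ is continuously differentiable on $H$. There are
$0<\underline C\le\overline C<\infty$ with $\underline C\le g_n\le\overline C$ and
$\|Dg_n\|\le\overline C$ for all $n$.
\end{itemize}
Each $g_n$ may first be multiplied by a constant. Suppose for instance that $y_n$ is a bounded
$C^1$ function of $X_n$ with bounded derivative, plus noise. Then (A1) holds for all data if the
noise is Student or logistic, and for bounded data if it is Gaussian.

The unnormalized filter and the filter are
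$$\gamma_n(\varphi)=\E\Big[\varphi(X_n)\prod_{k=1}^ng_k(X_k)\Big],\qquad
\pi_n(\varphi)=\gamma_n(\varphi)/\gamma_n(1).$$
We write $\pi_n^\mu$ for the filter when $X_0\sim\mu$ instead.

\subsection{Discretized Model}

For a level $\alpha\in\mathbb N$ set
$$\tau=2^{-\alpha},\qquad \Lambda_\alpha=\Lambda_02^{\alpha/100},\qquad R_\alpha=\alpha^{7/10},\qquad
h_\alpha=2^{-9\alpha/10},$$
where $\Lambda_0\ge\max_{k\in\mathcal Z}|k|$. Let $\Pi_\alpha$ and $\Pi'_\alpha$ be the projections on
the modes $|k|\le\Lambda_\alpha$ and $|k|\le\Lambda_\alpha^{1/2}$. With
$b_\alpha(w)=\nu\Delta w-\Pi_\alpha B(w,w)$ and $t_j=j\tau$, run the Euler scheme
\begin{equation}\label{eq:euler}
w^0=\Pi'_\alpha x,\qquad w^{j+1}=w^j+\tau b_\alpha(w^j)+\sigma(W_{t_{j+1}}-W_{t_j}),\qquad 0\le j<2^\alpha .
\end{equation}
Fix a $C^3$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. The solver is
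\begin{equation}\label{eq:solver}
S_\alpha(x,\omega)=\chi\Big(\frac{\|w^{2^\alpha}\|^2+\tau\sum_{j<2^\alpha}\|w^j\|_1^2}{R_\alpha^2}
+\frac{\tau\sum_{j<2^\alpha}\|w^j\|^4}{R_\alpha^4}\Big)\,w^{2^\alpha}.
\end{equation}
The cutoff removes the paths on which the explicit scheme could blow up. Since solutions are
smooth in space, $\Lambda_\alpha$ can grow slowly and one discretization index is enough.

We count arithmetic operations and random draws. Evaluating $S_\alpha$, or a first or second
directional derivative of it, costs $\mathcal O(2^\alpha\Lambda_\alpha^4)=\mathcal O(2^{11\alpha/10})$.
In cost statements we suppose that $g_n$, the test function and their directional derivatives cost
no more than this on the range of $\Pi_\alpha$.

For real $a\in[\alpha-1,\alpha]$, $\alpha\geq2$, put
$$S^a=(\alpha-a)S_{\alpha-1}+(a-\alpha+1)S_\alpha,$$
and put $S^\infty=S$. Define $\Lambda_a$ and $h_a$ by the formulas above, with $h_\infty=0$. Let
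$\gamma_n^a$ and $\pi_n^a$ be the analogues of $\gamma_n$ and $\pi_n$ for the chain
$X_k=S^a(X_{k-1},\omega_k)$, where the $\omega_k$ are independent Brownian paths. Finally let
$$V(x)=\exp(\|x\|^{3/2}),\qquad\lambda=e^{-3\nu/4}<1,\qquad r_a(x)=\|x-\Pi'_{\lfloor a\rfloor}x\| .$$
For a random variable $Y$ depending on $x$, we write $Y\preceq c$ if for every $p\ge1$ and
$\kappa>0$
$$\|Y\|_{L^p}\le C_{p,\kappa}\,c\,V(x)^\kappa ,$$
with $C_{p,\kappa}$ independent of $x$, of the level and of any unit directions involved. By
H\"older's inequality such bounds can be multiplied.

\begin{prop}\label{prop:solver}
\begin{itemize}
\item[(a)] For $p>0$ and $a\in[1,\infty]$, $\E V(S^a(x))^p\le C_pV(x)^{\lambda p}$.
\item[(b)] $\|S(x)\|_1\preceq1$. For $a<\infty$,
$$S^a(x)-S(x)\preceq\min\{h_a+r_a(x),\Lambda_a^{-1/4}\},\qquad r_a(S^a(x))\preceq h_a .$$
\item[(c)] Let $\partial,\partial'$ be derivatives in unit directions of $H\times\mathcal H$. For
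$a<\infty$,
$$\partial S^a(x)\preceq1,\qquad\partial\partial'S^a(x)\preceq1,\qquad
\partial S^a(x)-\partial S(x)\preceq\Lambda_a^{-1/13}.$$
For each fixed $a<\infty$, $S^a$ and its first three derivatives are bounded.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:solver}.

\subsection{Controlled Multilevel Identity}

Let $(\ell_i)_{i\geq1}$ be the orthonormal basis of $\mathcal H$ formed by primitives of Haar functions.
Let $\partial_i$ be the derivative in $\omega$ along $\ell_i$. The variable
$\xi_i=\int_0^1\dot\ell_i\cdot dW$ is a finite combination of Brownian increments. Fix an integer
$M$. For $a<\infty$ and $x,u\in H$, let $J=D_xS^a(x,\omega)$ and
$A=(\partial_1S^a,\dots,\partial_MS^a):\mathbb R^M\to H$, and define
\begin{equation}\label{eq:control}
v=(A^*A+M^{-1}I)^{-1}A^*Ju,\qquad\tilde u=Ju-Av,\qquad
\delta(v)=\sum_{i=1}^M(v_i\xi_i-\partial_iv_i).
\end{equation}
The vector $v$ minimizes $\|Ju-Av\|^2+|v|^2/M$. By Proposition~\ref{prop:solver}(c),
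$\delta(v)\preceq C_M\|u\|$.

Let $X=S^a(x,\omega)$ and let $\psi$ be $C^1$. Then $D\psi(X)Av=\sum_iv_i\partial_i[\psi(X)]$. The
finite-dimensional Gaussian formula $\E[\partial_iF]=\E[F\xi_i]$, applied to $F=v_i\psi(X)$, proves
\eqref{eq:ibp}.

The \emph{tangent chain at level $\alpha$} is the Markov chain $Z_k=(a,X_k,u_k,T_k)$ defined as
follows. Draw $a$ uniformly on $(\alpha-1,\alpha)$ and set $(X_0,u_0,T_0)=(x_0,0,0)$. At step $k$,
evaluate \eqref{eq:control} at $(X_{k-1},u_{k-1},\omega_k)$ and set
\begin{equation}\label{eq:tangent}
\begin{aligned}
X_k&=S^a(X_{k-1},\omega_k),\\
u_k&=\tilde u+(S_\alpha-S_{\alpha-1})(X_{k-1},\omega_k),\\
T_k&=T_{k-1}+\delta(v)+D\log g_k(X_k)u_k .
\end{aligned}
\end{equation}
Put $F_\varphi(Z_n)=D\varphi(X_n)u_n+\varphi(X_n)T_n$.

\begin{prop}\label{prop:identity}
Assume (A1). If $\varphi$ is bounded and $C^1$ with bounded derivative, then for every $M$
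$$\gamma^\alpha_n(\varphi)-\gamma_n^{\alpha-1}(\varphi)=\E\Big[F_\varphi(Z_n)\prod_{k=1}^ng_k(X_k)\Big].$$
\end{prop}

\begin{proof}
Condition on $a$. Let $\psi_n=\varphi$ and $\psi_{k-1}(x)=\E[(g_k\psi_k)(S^a(x))]$. These functions
are $C^1$ in $(a,x)$ with bounded derivatives. Put
$$D_k=\partial_a\psi_k(X_k)+D\psi_k(X_k)u_k+\psi_k(X_k)T_k .$$
Differentiate the recursion, using $\partial_aS^a=S_\alpha-S_{\alpha-1}$, and apply \eqref{eq:ibp} to
$g_k\psi_k$. This gives
$$\partial_a\psi_{k-1}(X_{k-1})+D\psi_{k-1}(X_{k-1})u_{k-1}
=\E\big[g_k\partial_a\psi_k+D(g_k\psi_k)u_k+g_k\psi_k\delta(v)\,\big|\,Z_{k-1}\big],$$
where the functions on the right are evaluated at $X_k$. Hence
$D_{k-1}=\E[g_k(X_k)D_k\mid Z_{k-1}]$. Now $D_0=\partial_a\gamma_n^a(\varphi)$ and
$D_n=F_\varphi(Z_n)$. Integrating over $a$ finishes the proof.
\end{proof}

\section{Simulation Strategy}\label{sec:sim}

\subsection{Particle Filter}

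The standard algorithm applies to any Markov chain $Z_k$ which has $X_k$ as a component.

\begin{algo}[Bootstrap particle filter]\label{alg:pf}\leavevmode
\begin{itemize}
\item \textbf{Initialize:} draw $Z_1^1,\dots,Z_1^N$ independently from the law of $Z_1$.
\item \textbf{Iterate:} for $k\ge2$ and independently for each $i$, pick an index $j$ with
probability proportional to $g_{k-1}(X^j_{k-1})$. Obtain $Z^i_k$ by one step of the chain from
$Z^j_{k-1}$.
\item \textbf{Output:}
$$\pi_n^N(F)=\frac{\sum_ig_n(X^i_n)F(Z^i_n)}{\sum_ig_n(X_n^i)},\qquad
\gamma_n^N(F)=\pi^N_n(F)\prod_{k=1}^n\frac1N\sum_{i=1}^Ng_k(X^i_k).$$
\end{itemize}
\end{algo}

The estimate $\gamma^N_n(F)$ is unbiased for $\E[F(Z_n)\prod_kg_k(X_k)]$ \cite{delm}. When $Z_k=X_k$
moves by $S^\alpha$, we denote the outputs by $\pi^{\alpha,N}_n$ and $\gamma_n^{\alpha,N}$.

\subsection{Multilevel Filter}

The inputs are $M$, a window length $m$, levels $\alpha_0\le L$, sample sizes $N_\alpha$, and a test
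function with $|\varphi|\le1$.

\begin{algo}[Controlled multilevel filter]\label{alg:ml}
At each time $n_0\in\{0,m,2m,\dots\}$ start the following independent copies of
Algorithm~\ref{alg:pf} from $x_0$, and run them on the data $y_{n_0+1},\dots,y_{n_0+2m}$.
\begin{itemize}
\item[(I)] Run $N_{\alpha_0}$ particles with the solver $S_{\alpha_0}$. Let
$\widehat\gamma_{\alpha_0}(\varphi)$ be the current unnormalized estimate for $\varphi$.
\item[(II)] For $\alpha_0<\alpha\le L$, run $N_\alpha$ particles with the tangent chain at level
$\alpha$, each particle drawing its own $a$ initially. Let $\widehat\gamma_\alpha(\varphi)$ be the
current unnormalized estimate for $F_\varphi$.
\end{itemize}
At time $n$, use the filters started at $n_0=m\max\{\lfloor n/m\rfloor-1,0\}$ and form the ratio
$$\sum_{\alpha=\alpha_0}^L\widehat\gamma_\alpha(\varphi)\Big/\sum_{\alpha=\alpha_0}^L\widehat\gamma_\alpha(1).$$
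Return its projection $\widehat\varphi_n$ on $[-1,1]$, or $0$ if the denominator is not positive.
\end{algo}

At most two windows are active at once. The work per observation and the memory therefore do not
grow with $n$.

\section{Theoretical Results}\label{sec:theory}

In this section the signal is \eqref{eq:ns} with any $\nu>0$, and (A1) holds. The theorems assert
the existence of $C<\infty$, $\rho\in[1/2,1)$ and $\alpha_*,M\in\mathbb N$. These depend only on
$\nu$, $\sigma$, $x_0$, $\underline C$, $\overline C$ and the solver parameters $\Lambda_0,\chi$. They
do not depend on $n$, or otherwise on the data.

\begin{theorem}\label{thm:stab}
Let $\mathcal W_1$ be the Wasserstein distance on $H$. For all initial laws $\mu,\tilde\mu$ under
which $V$ is integrable, and all $n\ge0$,
$$\mathcal W_1(\pi_n^\mu,\pi_n^{\tilde\mu})\le C\rho^n\big(\mu(V)+\tilde\mu(V)\big).$$
\end{theorem}

\begin{theorem}\label{thm:pf}
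Let $N\ge1$, and let $\alpha\ge\alpha_*$ be an integer or $\infty$.
\begin{itemize}
\item[(a)] If $|\varphi|\le1$ and $\varphi$ is $1$-Lipschitz, then
$$\sup_{n\ge1}\E\big[(\pi_n^{\alpha,N}(\varphi)-\pi_n(\varphi))^2\big]\le C\big(N^{-1}+h_\alpha^2\big).$$
\item[(b)] For every $n\geq1$,
$$\E\Big[\Big(\frac{\gamma_n^{\alpha,N}(1)}{\gamma^\alpha_n(1)}-1\Big)^2\Big]\le\Big(1+\frac CN\Big)^n-1,
\qquad\Big|\log\frac{\gamma_n^\alpha(1)}{\gamma_n(1)}\Big|\le Cnh_\alpha .$$
\end{itemize}
\end{theorem}

\subsection{MLMC considerations}

Theorem~\ref{thm:pf}(a) gives an MSE of order $\varepsilon^2$ for a cost of
$\mathcal O(\varepsilon^{-2-11/9})$ per observation. To improve on this, let $\varepsilon\in(0,1/2)$
and tune Algorithm~\ref{alg:ml} as follows. Take $m=\lceil\log\varepsilon/\log\rho\rceil$. Let
$\alpha_0$ be the least integer $\ge\alpha_*$ with $h_{\alpha_0}\le1/m$, and let $L$ be the least
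integer $\ge\alpha_0$ with $h_L\le\varepsilon$. Set
$$N_\alpha=\big\lceil m\big(1+\varepsilon^{-2}2^{-3(\alpha-\alpha_0)/2}\big)\big\rceil .$$

\begin{theorem}\label{thm:ml}
Let $\varphi$ be $C^1$ with $|\varphi|\le1$ and $\|D\varphi\|\le1$. With this tuning,
$$\sup_{n\ge1}\E\big[(\widehat\varphi_n-\pi_n(\varphi))^2\big]\le C\varepsilon^2,$$
and the cost per observation is at most $C\varepsilon^{-2}|\log\varepsilon|^3$.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:main}.

\section{Conclusion}

Under (A1), the two-dimensional Navier--Stokes equations with degenerate noise can be filtered for
all time at nearly the Monte Carlo rate, whatever the viscosity. Appendix~\ref{app:main} uses
the equation only through (F1), (F2), Proposition~\ref{prop:solver} and the finite dimension of the
solvers. It therefore applies to other signals with these properties.

The results have limits. The constants, including $M$ and $\alpha_*$, come from compactness
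arguments and may be very large, and we report no numerical experiments. Assumption (A1) excludes
linear observations with Gaussian noise. The parameters of the dynamics are fixed, so
Theorem~\ref{thm:pf}(b) concerns the inner filter of SMC$^2$ and not the whole algorithm. We do not
know whether the logarithms in Theorem~\ref{thm:ml} can be removed.

\appendix

\section{Main Proofs}\label{app:main}

Write $\mu(\psi)=\int\psi\,d\mu$ and $\mu|\psi|=\mu(|\psi|)$. Define
$$P^a\psi(x)=\E\psi(S^a(x)),\quad Q^a_k\psi=P^a(g_k\psi),\quad Q^a_{k,n}=Q^a_{k+1}\cdots Q^a_n,\quad
\Phi^a_{k,n}(\mu)(\psi)=\frac{\mu(Q^a_{k,n}\psi)}{\mu(Q^a_{k,n}1)},$$
and $\Phi^a_k=\Phi^a_{k-1,k}$, so that $\pi^a_n=\Phi^a_{0,n}(\delta_{x_0})$. We use the norm
$$\nv\psi=\sup_x\frac{|\psi(x)|}{V(x)}+\sup_{x\ne x'}\frac{|\psi(x)-\psi(x')|}{\|x-x'\|\max\{V(x),V(x')\}} .$$
By (A1), $\nv{g_k\psi}\le C\nv\psi$. Put $K=\overline C/\underline C$ and $\kappa_0=(1-\lambda)/4$.

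The phrase ``for large $a$'' means for all $a$ above a threshold, which may depend on quantities
fixed earlier. Only finitely many thresholds are used in the proofs of the theorems, and
$\alpha_*$ is an integer above all of them with $\Pi'_{\alpha_*}x_0=x_0$.

\subsection{The signal kernel}

\begin{lem}\label{lem:three}
Let $\epsilon>0$ and write $X=S^a(x)$.
\begin{itemize}
\item[(i)] There is $M$ such that, for large finite $a$ and all $x,u$, the residual in
\eqref{eq:control} satisfies $\|\tilde u\|_{L^8}\le\epsilon V(x)^{\kappa_0}\|u\|$.
\item[(ii)] There is a Borel map $z:H\to H$ with finite range such that, for large $a\le\infty$ and
all $x,\psi$,
$$\|\psi(X)-\psi(z(X))\|_{L^2}\le\epsilon\nv\psi V(x)^{\lambda+\kappa_0}.$$
\item[(iii)] For every $R$ and every open ball $\mathsf O$ there is $c>0$ such that
$\Prob(X\in\mathsf O)\ge c$ for large $a\le\infty$ and all $\|x\|\le R$.
\end{itemize}
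\end{lem}

\begin{proof}
(i) By linearity take $\|u\|\le1$. Since $\|\tilde u\|\le\|Ju\|\preceq1$, we have
$\|\tilde u\|_{L^8}\le CV(x)^{\kappa_0/2}$ for every $M$. This proves the claim for $\|x\|>R$, with
$R$ independent of $M$ and $a$. For $\|x\|\le R$ and $a\le\infty$ put
$$f^a_M(x,u)=\E\min_{v\in\mathbb R^M}\big\{\|Ju-Av\|^2+|v|^2/M\big\}=\E\langle Ju,(I+MAA^*)^{-1}Ju\rangle .$$
For an integer $\alpha$, $f^\alpha_M$ is a continuous function of $(\Pi'_\alpha x,\Pi_\alpha'u)$. The
last integrand is locally Lipschitz in $(Ju,A)$ with a polynomially growing constant. By
Proposition~\ref{prop:solver}(c), $f^a_M\to f^\infty_M$ uniformly on
$\mathsf K=\{\|x\|\le R,\|u\|\le1\}$ as $a\to\infty$. So $f^\infty_M$ is weakly continuous on the
weakly compact set $\mathsf K$.

By (F1) and dominated convergence, $f^\infty_M$ decreases pointwise to $0$ as $M\to\infty$. By Dini's
theorem the convergence is uniform. Choosing first $M$ and then $a$ large makes
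$\E\|\tilde u\|^2\le f_M^a$ uniformly small on $\mathsf K$. Interpolation with the uniform $L^{16}$
bound gives the claim.

(ii) Let $z(x')=0$ if $\|x'\|>R$. Otherwise round the Fourier coefficients of $\Pi_lx'$ towards
zero on a grid so fine that the total rounding error is at most $1/R$. Then $\|z(x')\|\le\|x'\|$, and
Proposition~\ref{prop:solver}(b) gives
$$\|X-z(X)\|\le\|X-S(x)\|+\Lambda_l^{-1}\|S(x)\|_1+\frac{1+\|X\|^2}{R}
\preceq\Lambda_a^{-1/4}+\Lambda_l^{-1}+R^{-1}.$$
Also $|\psi(X)-\psi(z(X))|\le\nv\psi\|X-z(X)\|V(X)$. Apply H\"older's inequality and
Proposition~\ref{prop:solver}(a), and take $l$, $R$ and $a$ large.

(iii) Let $\psi$ be Lipschitz with values in $[0,1]$, and positive exactly on $\mathsf O$. By
Proposition~\ref{prop:solver}(b), $P^a\psi\to P^\infty\psi$ uniformly on $\{\|x\|\le R\}$. As in (i), the
limit is weakly continuous there. It is positive by (F2), so it has a positive minimum.
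\end{proof}

\begin{lem}\label{lem:compact}
For every $\epsilon>0$ there are a finite set $\cN\subset H$ and $C<\infty$ such that, for large
$a\le\infty$ and all $\psi$,
$$\nv{P^a\psi}\le\epsilon\nv\psi+C\max_\cN|\psi| .$$
\end{lem}

\begin{proof}
Let $a<\infty$ and $\|u\|=1$. Choose $M$ by Lemma~\ref{lem:three}(i) with tolerance $\epsilon_1$. For
$\psi$ of class $C^1$, \eqref{eq:ibp} and the Cauchy--Schwarz inequality give
$$|DP^a\psi(x)u|\le C\epsilon_1\nv\psi V(x)^{\lambda+\kappa_0}+C_MV(x)^{\kappa_0}\|\psi(X)\|_{L^2},$$
with $C$ independent of $M$. Integrated along a segment, this bound extends to every $\psi$ with
$\nv\psi<\infty$ by mollification, because $S^a$ has bounded finite-dimensional range. Also
$|P^a\psi(x)|\le\|\psi(X)\|_{L^2}$. Lemma~\ref{lem:three}(ii) with tolerance $\epsilon_2$ gives
$$\|\psi(X)\|_{L^2}\le\max_\cN|\psi|+\epsilon_2\nv\psi V(x)^{\lambda+\kappa_0},$$
where $\cN$ is the range of $z$. Now $\lambda+2\kappa_0\le1$, and on a segment $V$ is largest at an
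endpoint. Choosing $\epsilon_1$ and then $\epsilon_2$ proves the claim for finite $a$. It passes to
$a=\infty$ because $P^a\psi\to P^\infty\psi$ pointwise.
\end{proof}

\subsection{Stability}

By Proposition~\ref{prop:solver}(a) there is $C_1\ge V(x_0)$ with
\begin{equation}\label{eq:drift}
KP^aV\le\tfrac12V+C_1,\qquad\text{and hence}\qquad\Phi^a_k(\mu)(V)\le\tfrac12\mu(V)+C_1 .
\end{equation}
Let $\cP$ be the set of probability measures with $\mu(V)\le C_0:=K(2C_1+1)$. It contains
$\delta_{x_0}$ and is invariant under every $\Phi_k^a$. Each $\mu\in\cP$ gives mass at least $1/2$ to the
ball $\mathsf B=\{V\le2C_0\}$.

\begin{prop}\label{prop:step}
There are $C_2,b>0$ and $\rho\in[1/2,1)$ with the following property. For large $a\le\infty$,
$k\ge1$ and $\mu\in\cP$, put $\mu'=\Phi^a_k(\mu)$ and $\bar Q=Q^a_k/\mu(Q^a_k1)$. Then
\begin{equation}\label{eq:ly}
\mu|\bar Q\psi|\le\mu'|\psi|,\qquad\nv{\bar Q\psi}\le\tfrac12\nv\psi+C_2\,\mu'|\psi| .
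\end{equation}
If $\mu'(\psi)=0$, then $\mu(\bar Q\psi)=0$ and
\begin{equation}\label{eq:contract}
\mu|\bar Q\psi|+b\nv{\bar Q\psi}\le\rho\big(\mu'|\psi|+b\nv\psi\big).
\end{equation}
\end{prop}

\begin{proof}
The operator $\bar Q$ is positive and $\mu(\bar Q\psi)=\mu'(\psi)$. This gives the first inequality and
the statement about means. By Lemma~\ref{lem:compact} and (A1), there is a finite $\cN$ with
$$\nv{\bar Q\psi}\le\tfrac14\nv\psi+C\max_\cN|\psi| .$$
Let $\mathsf O$ be the ball of radius $r\le1$ about a point $z\in\cN$. Then
$|\psi(z)|\le C_\cN r\nv\psi+\mu'|\psi|/\mu'(\mathsf O)$. Fix $r$ with $CC_\cN r\le1/4$. We have
$\mu'(\mathsf O)\ge(2K)^{-1}\inf_{x\in\mathsf B}\Prob(S^a(x)\in\mathsf O)$, which is bounded below by
Lemma~\ref{lem:three}(iii). This proves \eqref{eq:ly}.

Next suppose that $\mu'(\psi)=0$, $\mu'|\psi|=1$ and $\nv\psi\le4C_2$. We have $\mu'\le K\mu P^a$. So
Lemma~\ref{lem:three}(ii) provides a map $z$ with finite range, independent of $\psi,\mu,k$ and of
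large $a$, such that $\mu'|\psi-\psi\circ z|\le1/4$. As $\mu'(\psi^\pm)=1/2$, its range contains points
$z^\pm$ with $\pm\psi(z^\pm)\ge1/4$. Hence $\pm\psi\ge1/8$ on balls of a fixed radius about $z^\pm$.
There are finitely many possible balls. By Lemma~\ref{lem:three}(iii), $\bar Q\psi^\pm\ge c$ on
$\mathsf B$ for a fixed $c\in(0,1)$. Since
$|\bar Q\psi|=\bar Q|\psi|-2\min\{\bar Q\psi^+,\bar Q\psi^-\}$, we obtain
$$\mu|\bar Q\psi|\le1-c .$$

Take $b=c/(2C_2)$ and let $\mu'(\psi)=0$. If $\nv\psi\le4C_2\mu'|\psi|$, the left side of
\eqref{eq:contract} is at most $(1-c/2)\mu'|\psi|+\frac b2\nv\psi$. Otherwise \eqref{eq:ly} bounds it by
$$\mu'|\psi|+\tfrac{3b}4\nv\psi\le\Big(1-\frac{bC_2}{1+4bC_2}\Big)\big(\mu'|\psi|+b\nv\psi\big).\qedhere$$
\end{proof}

For $\mu\in\cP$ put
$$\bar Q^\mu_{k,n}=Q^a_{k,n}/\mu(Q^a_{k,n}1),\qquad
\mathcal D^\mu_{k,n}\varphi=\bar Q^\mu_{k,n}\big(\varphi-\Phi^a_{k,n}(\mu)(\varphi)\big).$$
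Note that $\mu(\mathcal D^\mu_{k,n}\varphi)=0$.

\begin{cor}\label{cor:semi}
For large $a\le\infty$, $k\le n$ and $\mu,\tilde\mu\in\cP$:
\begin{itemize}
\item[(a)] $\nv{\bar Q^\mu_{k,n}\varphi}\le C\nv\varphi$ and
$\nv{\mathcal D^\mu_{k,n}\varphi}\le C\rho^{n-k}\nv\varphi$.
\item[(b)] $|\Phi^a_{k,n}(\tilde\mu)(\varphi)-\Phi^a_{k,n}(\mu)(\varphi)|
\le C|\tilde\mu(\mathcal D^\mu_{k,n}\varphi)|\le C\rho^{n-k}\nv\varphi$.
\item[(c)] $\bar Q^\mu_{k,n}V^p\le C_pV^{\lambda p}$ for every $p>0$, provided $k<n$.
\end{itemize}
\end{cor}

\begin{proof}
The operator $\bar Q^\mu_{k,n}$ is the product of the operators $\bar Q$ along the flow
$\Phi^a_{k,j}(\mu)$. Iterating \eqref{eq:ly} and \eqref{eq:contract} gives (a).

By (a), $\tilde\mu(Q^a_{k,n}1)\le C\mu(Q^a_{k,n}1)$. Exchanging the two measures shows that
$\tilde\mu(\bar Q^\mu_{k,n}1)\ge1/C$. The difference in (b) equals
$\tilde\mu(\mathcal D^\mu_{k,n}\varphi)/\tilde\mu(\bar Q^\mu_{k,n}1)$, so (b) follows.

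For (c), one step maps $V^p$ below $C_pV^{\lambda p}$. Choose $l$ with $p\lambda^l\le1/2$ and
$\lambda^l\le\lambda p$. If $n-k\le2l$, iterate the one-step bound. Otherwise the last $l$ operators
map $V^p$ below $CV^{1/2}$, and $\nv{V^{1/2}}<\infty$. By (a), the middle operators map this below
$CV$. The first $l$ operators map $V$ below $CV^{\lambda p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, so that $\nv\varphi\le2$. Put
$s=\mu(V)+\tilde\mu(V)$ and $k=\lceil\log_2s\rceil$. By \eqref{eq:drift}, both filters lie in $\cP$ at
time $k$. For $n\ge k$, Corollary~\ref{cor:semi}(b) bounds
$|\pi^\mu_n(\varphi)-\pi^{\tilde\mu}_n(\varphi)|$ by $C\rho^{n-k}\le2C\rho^ns$. For $n<k$ we have
$2^{-n}s\ge1$, and \eqref{eq:drift} gives the bound $2(2^{-n}s+4C_1)\le C\rho^ns$. Conclude by
Kantorovich duality.
\end{proof}

\subsection{Bias and particle error}

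Put $c^a_k=\pi^a_{k-1}(Q_k^a1)\in[\underline C,\overline C]$, so that $\gamma^a_n(1)=\prod_{k\le n}c^a_k$.

\begin{lem}\label{lem:bias}
For large finite $a$, all $n$ and all $p\ge1$,
$$\pi^a_n\big((h_a+r_a)^pV^p\big)\le C_ph_a^p,\qquad
|\pi_n^a(\varphi)-\pi_n(\varphi)|\le Ch_a\nv\varphi,\qquad|c^a_n-c^\infty_n|\le Ch_a .$$
\end{lem}

\begin{proof}
By Corollary~\ref{cor:semi}(c), $\sup_n\pi^a_n(V^p)\le C_p$. The first bound follows from
$\pi^a_n\le K\pi^a_{n-1}P^a$, Proposition~\ref{prop:solver}(a,b) and $r_a(x_0)=0$. Together with
Proposition~\ref{prop:solver}(a,b), it gives
\begin{equation}\label{eq:local}
\big|\pi^a_{k-1}\big((P^a-P^\infty)\psi\big)\big|\le C\nv\psi\,\pi^a_{k-1}\big((h_a+r_a)V\big)\le Ch_a\nv\psi .
\end{equation}
With $\mu_k=\Phi^\infty_k(\pi^a_{k-1})\in\cP$,
$$\pi^a_n-\pi_n=\sum_{k=1}^n\big\{\Phi^\infty_{k,n}(\pi^a_k)-\Phi^\infty_{k,n}(\mu_k)\big\}.$$
Let $\psi=g_k\mathcal D^{\mu_k}_{k,n}\varphi$, with $\mathcal D$ formed from the exact model. Then
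$\pi^a_{k-1}(P^\infty\psi)=0$. By Corollary~\ref{cor:semi} and \eqref{eq:local}, the $k$th term applied
to $\varphi$ is at most $C|\pi^a_{k-1}(P^a\psi)|\le Ch_a\rho^{n-k}\nv\varphi$ in absolute value. Summing
gives the second bound. Finally
$$c^a_n-c_n^\infty=\pi^a_{n-1}\big((P^a-P^\infty)g_n\big)+(\pi^a_{n-1}-\pi_{n-1})(P^\infty g_n),$$
and $\nv{P^\infty g_n}\le C$ by Lemma~\ref{lem:compact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pf}(a)]
Write $\eta_k=\pi_k^{\alpha,N}$ and $\eta_0=\delta_{x_0}$. Given the past, the $X^i_k$ are independent
with law $\eta_{k-1}P^\alpha$, and every selection probability is at most $K/N$. As in
\eqref{eq:drift}, $KP^\alpha V^p\le V^p/2+C_p$. Hence $\sup_k\E V(X^i_k)^p\le C_p$ for every $p$.

Let $Y_k=N^{-1}\sum_iV(X^i_k)$. By \eqref{eq:drift}, $Y_k\le Y_{k-1}/2+C_1+U_k$, where $U_k$ is $Y_k$
minus its conditional mean. The Marcinkiewicz--Zygmund inequality gives
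$\|U_k\|_{L^4}\le CN^{-1/2}$. Therefore $Y_k\le2C_1+\sum_{j\le k}2^{j-k}|U_j|$. Since
$\eta_k(V)\le KY_k$,
\begin{equation}\label{eq:good}
\sup_k\Prob(\eta_k\notin\cP)\le CN^{-2}.
\end{equation}

Let $l=\max\{0,n-\lceil\log N/\log(1/\rho)\rceil\}$ and $\mu_k=\Phi^\alpha_k(\eta_{k-1})$. Then
$$\eta_n-\pi^\alpha_n=\big\{\Phi^\alpha_{l,n}(\eta_l)-\Phi^\alpha_{l,n}(\pi^\alpha_l)\big\}
+\sum_{k=l+1}^n\big\{\Phi^\alpha_{k,n}(\eta_k)-\Phi^\alpha_{k,n}(\mu_k)\big\}.$$
Apply this to $\varphi$ on the event that $\eta_l,\dots,\eta_n\in\cP$. By Corollary~\ref{cor:semi}(b),
the first term is at most $C/N$, and the $k$th term is at most
$$C\,\mathbf 1_{\{\eta_{k-1}\in\cP\}}\Big|\frac1N\sum_i\big(g_k\mathcal D^{\mu_k}_{k,n}\varphi\big)(X_k^i)\Big| .$$
The summands are conditionally independent, centred, and bounded by $C\rho^{n-k}V(X^i_k)$. The $L^2$
norm of this expression is thus at most $C\rho^{n-k}N^{-1/2}$, which is summable in $k$. By
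\eqref{eq:good}, the complementary event has probability at most $C(1+\log N)N^{-2}$, and there the
error is at most $2$. Lemma~\ref{lem:bias} supplies the bias.
\end{proof}

\subsection{Unnormalized estimates}

For a chain $Z_k$ whose component $X_k$ moves by $S^a$, define the probability
$$\bar\E^a_n[\,\cdot\,]=\E\Big[\,\cdot\,\prod_{k=1}^n\frac{g_k(X_k)}{c^a_k}\,\Big|\,a\Big].$$
The next lemma uses the second moment formula of \cite{cdg}, in the manner of \cite{wkj}.

\begin{lem}\label{lem:var}
Let $Z_k$ be such a chain, started with $X_0=x_0$, whose level $a\ge\alpha_*$ is constant in time and
possibly random. Let $c_1,\dots,c_n>0$ satisfy $\prod_{k=i}^j(c^a_k/c_k)\le C_3$ for all
$i\le j\le n$ and all possible $a$. Then, for a constant $C$ that depends also on $C_3$,
$$\operatorname{Var}\Big(\frac{\gamma^N_n(F)}{c_1\cdots c_n}\Big)
\le\Big\{\Big(1+\frac CN\Big)^n-1\Big\}\sup_a\bar\E^a_n\big[F(Z_n)^4\big]^{1/2}.$$
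\end{lem}

\begin{proof}
Put $G_k=g_k(X_k)/c_k$. For $I\subset\{1,\dots,n\}$ consider two copies $Z,Z'$ of the chain. They move
independently, except that $Z'_k$ is set equal to $Z_k$ at each $k\in I$. Let
$$\mathsf T_I=\E\Big[F(Z_n)F(Z_n')\prod_{k\le n}G_kG_k'\Big].$$
If $\eta$ is the empirical measure of $N$ independent draws from $\mu$, then
$\E\,\eta^{\otimes2}(f)=(1-\frac1N)\mu^{\otimes2}(f)+\frac1N\int f(z,z)\mu(dz)$. Using this at each step
shows that the second moment of the estimate is
$$\sum_IN^{-|I|}(1-1/N)^{n-|I|}\,\mathsf T_I .$$
The term $\mathsf T_\emptyset$ is the squared mean. So the variance is at most
$\sum_{I\ne\emptyset}N^{-|I|}|\mathsf T_I|$.

Let $I=\{i_1<\dots<i_r\}$. By Corollary~\ref{cor:semi}(a) and the hypothesis on the $c_k$, we have
$\E[\prod_{k=i}^jG_k\mid Z_i]\le CV(X_i)$. Integrate out the primed copy. Its piece before $i_1$
contributes at most $C$, and its piece on $[i_l,i_{l+1})$ contributes at most $CV(X_{i_l})$. From
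$i_r$ onwards, the two copies together contribute
$$\E\Big[F\prod_{k\ge i_r}G_k\,\Big|\,Z_{i_r}\Big]^2\le CV(X_{i_r})\,\E\Big[F^2\prod_{k\ge i_r}G_k\,\Big|\,Z_{i_r}\Big].$$
Hence $|\mathsf T_I|\le C^r\sup_a\bar\E_n^a[F^2\prod_{i\in I}V(X_i)]$.

Take $p=2/(1-\lambda)$. Corollary~\ref{cor:semi}(c), with $\mu=\pi_i^a$, gives
$V^2\bar Q^{\mu}_{i,j}V^p\le CV^p$ for $i<j$. Backward induction over $I$ yields
$\bar\E^a_n[\prod_{i\in I}V(X_i)^2]\le C^r$. By Cauchy--Schwarz,
$|\mathsf T_I|\le C^r\sup_a\bar\E_n^a[F^4]^{1/2}$. Now sum over $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pf}(b)]
Apply Lemma~\ref{lem:var} with $a=\alpha$, $c_k=c_k^\alpha$ and $F=1$. The second claim follows from
the last bound of Lemma~\ref{lem:bias}.
\end{proof}

\begin{lem}\label{lem:tangent}
There is $M$ such that, for large $a\in(\alpha-1,\alpha)$, all $n\geq1$ and all $\varphi$ as in
Theorem~\ref{thm:ml}, the tangent chain satisfies $\bar\E_n^a[F_\varphi(Z_n)^4]^{1/4}\le Cnh_\alpha$.
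\end{lem}

\begin{proof}
Put $s_k=\bar\E^a_k[V(X_k)^2\|u_k\|^4]$, so $s_0=0$. Condition on $Z_{k-1}$ and write $x=X_{k-1}$.
Lemma~\ref{lem:three}(i) and Proposition~\ref{prop:solver}(a,b) give
\begin{align*}
\E\big[V(X_k)^2\|\tilde u\|^4\,\big|\,Z_{k-1}\big]&\le C\epsilon^4V(x)^{2\lambda+4\kappa_0}\|u_{k-1}\|^4,\\
\E\big[V(X_k)^2\|(S_\alpha-S_{\alpha-1})(x)\|^4\,\big|\,Z_{k-1}\big]&\le CV(x)^2\big(h_a+r_a(x)\big)^4,
\end{align*}
with $C$ independent of $\epsilon$ and $M$. We have $2\lambda+4\kappa_0\le2$ and $g_k/c_k^a\le K$. With
Lemma~\ref{lem:bias} this gives $s_k\le8KC\epsilon^4s_{k-1}+C'h_a^4$. Fix $\epsilon$ with
$8KC\epsilon^4\le1/2$, which fixes $M$. Then $\sup_ks_k\le Ch_\alpha^4$.

Let $d_k=T_k-T_{k-1}$. By Corollary~\ref{cor:semi}(a), (A1) and $\delta(v)\preceq C_M\|u_{k-1}\|$,
$$\bar\E^a_n[d_k^4]\le C\,\bar\E^a_k[V(X_k)d_k^4]\le C(s_{k-1}+s_k)\le Ch_\alpha^4 .$$
Since $|F_\varphi|\le\|u_n\|+\sum_{k\le n}|d_k|$, Minkowski's inequality finishes the proof.
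\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Either $n_0=0$ or $n-n_0\ge m$. By Corollary~\ref{cor:semi}(b), restarting the exact filter from $x_0$
at time $n_0$ changes $\pi_n(\varphi)$ by at most $C\rho^m\le C\varepsilon$. The shifted data satisfy
(A1) with the same constants. We may therefore assume that $n_0=0$ and $n\le2m$.

For $a\ge\alpha_0$ we have $nh_a\le2$. By Lemma~\ref{lem:bias}, all the products
$\prod_{k=i}^j(c_k^a/c_k^L)$ with $j\le n$ are bounded by a constant. So Lemma~\ref{lem:var} applies
with $c_k=c^L_k$. Since $N_\alpha\ge m$, we have $(1+C/N_\alpha)^n-1\le Cm/N_\alpha$.

Put $U(\varphi)=\sum_\alpha\widehat\gamma_\alpha(\varphi)/\gamma^L_n(1)$. By
Proposition~\ref{prop:identity}, $\E U(\varphi)=\pi^L_n(\varphi)$. The levels are independent and
$mh_{\alpha_0}\le1$, so Lemma~\ref{lem:tangent} gives
$$\operatorname{Var}U(\varphi)\le\frac{Cm}{N_{\alpha_0}}+\sum_{\alpha>\alpha_0}\frac{Cm}{N_\alpha}(mh_\alpha)^2
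\le C\varepsilon^2\sum_{j\ge0}2^{(3/2-9/5)j}\le C\varepsilon^2 .$$
The same bound holds for $U(1)$, whose mean is $1$. Separating the cases $U(1)\ge1/2$ and $U(1)<1/2$
gives
$$|\widehat\varphi_n-\pi^L_n(\varphi)|\le2|U(\varphi)-\pi_n^L(\varphi)|+4|U(1)-1| .$$
By Lemma~\ref{lem:bias}, $|\pi^L_n(\varphi)-\pi_n(\varphi)|\le C\varepsilon$. This proves the bound on
the MSE.

One step of \eqref{eq:tangent} needs $\mathcal O(M^2)$ derivatives of the solvers, and $M$ is fixed. The
cost per observation is thus at most
$$C\sum_{\alpha=\alpha_0}^LN_\alpha2^{11\alpha/10}\le Cm\,2^{11L/10}+Cm\,\varepsilon^{-2}2^{11\alpha_0/10}.$$
Here $2^{11\alpha_0/10}\le Cm^{11/9}$ and $2^{11L/10}\le C(\varepsilon^{-11/9}+m^{11/9})$. The total is at
most $C\varepsilon^{-2}m^{20/9}\le C\varepsilon^{-2}|\log\varepsilon|^3$.
\end{proof}

\section{Proof of Proposition~\ref{prop:solver}}\label{app:solver}

We drop the index $\alpha$ from $\Lambda,R,\Pi,\Pi',b$, and put $G=\exp(R^{4/3})$. The exponent in $R$
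is chosen so that
\begin{equation}\label{eq:scales}
R^{4/3}=\alpha^{14/15}=o(\alpha),\qquad R^{3/2}=\alpha^{21/20}\gg\alpha .
\end{equation}
In particular, any power of $G$ is negligible against any positive power of $\Lambda$.

\subsection{Estimates for the equation}

Incompressibility and the H\"older, Sobolev and Young inequalities give
\begin{equation}\label{eq:B}
\begin{gathered}
\langle B(w,u),u\rangle=0,\qquad\|B(u,w)\|_{-1}\le C\|u\|\|w\|_1,\qquad\|B(u,w)\|\le C\|u\|_1\|w\|_1,\\
|\langle B(u,w),u\rangle|\le C\|w\|_1\|u\|^{3/2}\|u\|_1^{1/2}\le\tfrac\nu4\|u\|_1^2+C\|w\|_1^{4/3}\|u\|^2 .
\end{gathered}
\end{equation}
Let $w_0=x$. It\^o's formula for $\|w_t\|^2$ and the exponential martingale inequality give the
standard bound \cite{hm06,ks}
\begin{equation}\label{eq:energy}
\cE:=\sup_{t\le1}\|w_t\|^2+\int_0^1\|w_t\|_1^2dt\le C(\|x\|^2+Y),\qquad Y\geq0,\quad\Prob(Y>y)\le Ce^{-y}.
\end{equation}
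Since $4/3<3/2$, it follows that $\exp(C\cE^{2/3})\preceq1$ for every $C$.

Consider two solutions with the same noise. By \eqref{eq:B} and Gronwall's lemma,
\begin{equation}\label{eq:lip}
\|S(x)-S(x')\|_s\le\exp(C\cE^{2/3})\,\|x-x'\|_s
\end{equation}
for $s=0$. The same holds for $s=-1$. Indeed, if $\mathbf d$ is the difference of the two velocities,
the nonlinear term in its energy identity is bounded by
$$\|\nabla\mathcal Kw\|_{L^4}\|\mathbf d\|_{L^2}\|\mathbf d\|_{L^4}
\le C\|w\|_1\|\mathbf d\|_{L^2}^{3/2}\|\nabla\mathbf d\|_{L^2}^{1/2}.$$

For each integer $s\ge1$ we have, uniformly in $t\le1$,
\begin{equation}\label{eq:smooth}
\|w_t\|_s\preceq1+\|x\|_s,\qquad\|w_1\|_s\preceq1 .
\end{equation}
To see this, use the product estimate and interpolation between $\|w\|$ and $\|w\|_{s+1}$:
\begin{gather*}
|\langle B(w,w),w\rangle_s|\le C\|w\|_{s+1}\|w\|_s\|w\|_{1/2}\le\tfrac\nu2\|w\|^2_{s+1}+C(1+\|w\|)^C,\\
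\|w\|_s^{2+1/s}\le\|w\|_{s+1}^2+C(1+\|w\|)^C .
\end{gather*}
By It\^o's formula and \eqref{eq:energy}, $f(t)=\E\|w_t\|_s^{2p}$ satisfies
$f'\le-cf^{1+1/(2ps)}+C(1+\|x\|)^C$. This implies both bounds in \eqref{eq:smooth}. As usual, the
calculation is made for Galerkin approximations and the bounds pass to the limit.

\subsection{Proof of (a)}

On the range of $\Pi$ we have
\begin{equation}\label{eq:crude}
\|b(w)\|\le C\Lambda^2(1+\|w\|)^2,\qquad\|Db(w)\|\le C\Lambda^2(1+\|w\|),\qquad\|D^2b\|\le C\Lambda^2,
\end{equation}
and $\langle b(w),w\rangle\le-\nu\|w\|^2$. Let $\zeta_j=\sigma(W_{t_{j+1}}-W_{t_j})$. Squaring
\eqref{eq:euler} gives
$$\|w^{j+1}\|^2\le e^{-\nu\tau}\|w^j\|^2+\big(2\langle w^j,\zeta_j\rangle-\nu\tau\|w^j\|^2\big)
+2\|\zeta_j\|^2+2\tau^2\|b(w^j)\|^2 .$$
Iterate this inequality. The terms in parentheses appear with deterministic weights in $(0,1]$.
Their weighted sum $Y_1$ satisfies $\E e^{cY_1}\le1$ for a small fixed $c>0$, by successive
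conditioning. The sum $\sum_j\|\zeta_j\|^2$ has an exponential moment, uniformly in $\alpha$. Where the
cutoff in \eqref{eq:solver} is non-zero, the last terms sum to at most $C\tau\Lambda^4R^4\le C$.

So $\|S_\alpha(x)\|^2\le e^{-\nu}\|x\|^2+Y_2$, with $Y_2\ge0$ and $\E e^{cY_2}\le C$ for some $c>0$. Hence
$V(S_\alpha(x))\le V(x)^\lambda\exp(Y_2^{3/4})$, which proves (a) at integer levels. Real levels
follow because $V$ is convex. The case $a=\infty$ follows from Fatou's lemma and (b), whose proof
does not use (a).

\subsection{A linear estimate}

Write $\tn u^2=\max_j\|u^j\|^2+\tau\sum_{j<2^\alpha}\|u^j\|_1^2$.

\begin{lem}\label{lem:linear}
Let $\bar w^j,F^j,u^0$ lie in the range of $\Pi$, with $\tau\sum_{j<2^\alpha}\|\bar w^j\|_1^2\le2R^2$. If
$u^{j+1}=u^j+\tau(Db(\bar w^j)u^j+F^j)$, then
$$\tn u^2\le CG^C\Big(\|u^0\|^2+\tau\sum_j\|F^j\|_{-1}^2\Big).$$
\end{lem}

\begin{proof}
Square the recursion. Use \eqref{eq:B} for the terms of order $\tau$ and \eqref{eq:crude} for the term
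of order $\tau^2$. This gives
$$\|u^{j+1}\|^2+\nu\tau\|u^j\|_1^2\le(1+\tau\beta_j)\|u^j\|^2+C\tau\|F^j\|^2_{-1},$$
where $\beta_j=C\|\bar w^j\|_1^{4/3}+C\tau\Lambda^4(1+\|\bar w^j\|^2)$. By H\"older's inequality,
$\tau\sum_j\beta_j\le CR^{4/3}+C$. Apply the discrete Gronwall lemma.
\end{proof}

\subsection{Proof of (b)}

We first show that
\begin{equation}\label{eq:strong}
S_\alpha(x)-S(\Pi'x)\preceq h_\alpha .
\end{equation}
Since $\|S_\alpha\|\le2R$, it is enough to consider large $\alpha$. Let $w_t$ be the solution started from
$\Pi'x$, and put $\bar w_t=\Pi w_t$ and $\bar w^j=\bar w_{t_j}$. Then
$$d\bar w_t=(b(\bar w_t)+f_t)dt+\sigma dW_t,\qquad f_t=\Pi\big(B(\bar w_t,\bar w_t)-B(w_t,w_t)\big).$$
By \eqref{eq:smooth}, $\|w_t\|_s\preceq\Lambda^{s/2}$. Taking $s$ large gives
$\|f_t\|\le C\Lambda^{1-s}\|w_t\|_1\|w_t\|_s\preceq\tau$, and likewise $w_1-\bar w_1\preceq\tau$.

Let $\lceil t\rceil$ be the next grid time after $t$. The accumulated defect of $\bar w$ in
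\eqref{eq:euler} is
$$E^j:=\bar w^j-\bar w^0-\tau\sum_{i<j}b(\bar w^i)-\sigma W_{t_j}
=\int_0^{t_j}f_t\,dt+\int_0^{t_j}(\lceil t\rceil-t)\,d\big[b(\bar w_t)\big].$$
It\^o's formula, \eqref{eq:crude} and the Burkholder--Davis--Gundy inequality give
$E^*:=\max_j\|E^j\|\preceq\tau\Lambda^4$.

Let $\Omega$ be the event on which
$$\cE\le R^2/8,\qquad E^*\le\tau^{1/2},\qquad\max_j\sup_{t_j\le t\le t_{j+1}}\|\bar w_t-\bar w^j\|\le\tau^{1/4}.$$
We claim that $\Prob(\Omega^c)\le C_{q,\kappa}\tau^qV(x)^\kappa$ for all $q,\kappa>0$. For the last two
conditions use Markov's inequality and a union bound, noting that the oscillation on one interval
is $\preceq\tau^{1/2}$. For the first, \eqref{eq:energy} gives the bound $Ce^{-cR^2}$ when
$\|x\|\le cR$. When $\|x\|>cR$, \eqref{eq:scales} shows that $\tau^qV(x)^\kappa$ is bounded below. This
proves the claim. It follows that $(S_\alpha(x)-w_1)\mathbf 1_{\Omega^c}\preceq\tau$.

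On $\Omega$ we have $\tau\sum_j\|\bar w^j\|_1^2\le2\int_0^1\|w_t\|_1^2dt+2\Lambda^2\tau^{1/2}$, so
Lemma~\ref{lem:linear} applies. The sequence $u^j=w^j-\bar w^j+E^j$ starts at $0$ and satisfies its
recursion with
$$F^j=-Db(\bar w^j)E^j-\Pi B(u^j-E^j,u^j-E^j).$$
Suppose that $\|u^i\|\le\Lambda^3E^*$ for all $i\le j$. Then, for large $\alpha$,
$$\|u^{j+1}\|\le CG^C\Lambda^2\big(R+\Lambda^6\tau^{1/2}\big)E^*\le\Lambda^3E^* .$$
By induction, $\max_j\|w^j-\bar w^j\|\le2\Lambda^3E^*$ on $\Omega$. In particular
$\|w^j-\bar w^j\|_1\le2\Lambda^4\tau^{1/2}$, which tends to $0$. The argument of $\chi$ in
\eqref{eq:solver} is therefore below $1$ on $\Omega$, and $S_\alpha(x)=w^{2^\alpha}$ there. Since
$\Lambda^3E^*\preceq\tau\Lambda^7\le Ch_\alpha$, this proves \eqref{eq:strong}.

By \eqref{eq:lip} with $s=0$, $S(x)-S(\Pi'x)\preceq r_\alpha(x)$. We also have
$\|x-\Pi'x\|_{-1}\le\Lambda^{-1/2}\|x\|$ and $\|\cdot\|^2\le\|\cdot\|_{-1}\|\cdot\|_1$. So \eqref{eq:lip}
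with $s=-1$ and \eqref{eq:smooth} give $S(x)-S(\Pi'x)\preceq\Lambda^{-1/4}$. With \eqref{eq:strong}, this
proves the error bound in (b) at integer levels, and hence at real levels.

Finally let $\alpha\in\{\lfloor a\rfloor,\lceil a\rceil\}$. For $s$ large,
$$r_a(S_\alpha(x))\le\|S_\alpha(x)-S(\Pi'_\alpha x)\|+\Lambda_{\lfloor a\rfloor}^{-s/2}\|S(\Pi'_\alpha x)\|_s\preceq h_a .$$
As $r_a$ is a seminorm, $r_a(S^a(x))\preceq h_a$. The bound on $\|S(x)\|_1$ is contained in
\eqref{eq:smooth}.

\subsection{Proof of (c)}

Consider a point $(x,\omega)$ at which the argument of $\chi$ is at most $2$. Elsewhere $S_\alpha$
vanishes locally. Differentiate \eqref{eq:euler} in a unit direction $(u,\ell)\in H\times\mathcal H$. The
derivative satisfies the recursion of Lemma~\ref{lem:linear}, with $\bar w^j=w^j$, $u^0=\Pi'u$ and
$F^j=\sigma(\ell(t_{j+1})-\ell(t_j))/\tau$.

Higher derivatives satisfy the same recursion and start at $0$. Their forcing is a sum of terms
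$-\Pi B(u',u'')$, where $u'$ and $u''$ are derivatives of lower positive order. By \eqref{eq:B},
$\tau\sum_j\|B(u'^j,u''^j)\|_{-1}^2\le C\tn{u'}^2\tn{u''}^2$. So all derivatives of the trajectory of
orders one to three have $\tn\cdot\le CG^C$. By H\"older's inequality, the first three derivatives of the
argument of $\chi$ are also at most $CG^C$. Hence, for all $(x,\omega)$,
\begin{equation}\label{eq:three}
S_\alpha\text{ and its derivatives up to order three are bounded by }CG^C .
\end{equation}

For a unit direction put $f(t)=(S_{\alpha+1}-S_\alpha)(x+tu,\omega+t\ell)$, $|t|\le1$. By (b), the
Cameron--Martin theorem and $V(x+tu)\le CV(x)^2$, we have $f(t)\preceq\Lambda^{-1/4}$ uniformly in $t$.
Approximate $f'(0)$ and $f''(0)$ by central differences with step $t=\Lambda^{-1/12}$, and bound the
remainders by \eqref{eq:three}. This gives
$$\|f'(0)\|+\|f''(0)\|\preceq\Lambda^{-1/4}t^{-2}+G^Ct\le C\Lambda^{-1/13}.$$
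Mixed second derivatives obey the same bound, by polarization. These bounds are geometrically
summable in $\alpha$. Therefore $\partial S^a\preceq1$ and $\partial\partial'S^a\preceq1$, and
$\partial S^a$ converges in every $L^p$ with error $\preceq\Lambda_a^{-1/13}$.

It remains to identify the limit. By Taylor's formula and the Cameron--Martin theorem,
$$S_\alpha(x+tu,\omega+t\ell)-S_\alpha(x,\omega)-t\,\partial S_\alpha(x,\omega)\preceq t^2$$
uniformly in $\alpha$. Letting $\alpha\to\infty$ shows that the limit is the $L^p$ derivative of $S$. It
therefore equals the pathwise derivative $\partial S$ almost surely. \qed

\end{document}
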